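# Hausdorff Stability of Approximate Efficient Solutions to Nonconvex Multiobjective Optimal Control Problems at Almost Every Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the set of $\varepsilon$-efficient controls of a parametric nonlinear multiobjective optimal control problem on a finite horizon, where every measurable control with values in a given compact set is admissible. The data are bounded Carathéodory maps, and the dynamics are Lipschitz in the state. First, we prove that at every parameter, and for all but countably many tolerances $\varepsilon>0$, this set varies continuously in the $L^1$ Hausdorff distance. No equimeasurability, convexity, connectedness or differentiability is needed. The result extends to state and endpoint constraints, at all but countably many constraint levels. Next, for Hölder data and tolerances outside a set of Hausdorff dimension zero, we show that a small perturbation of size $\delta$ moves the set by $O\big((\log^*(1/\delta))^{-1/2}\big)$, where $\log^*$ is the inverse of the tower function. This rate is optimal: for every finite $k$, a problem with dynamics $\dot x=u$ and a $C^k$ running cost satisfies a matching lower bound at every $\varepsilon\in(0,1]$. Finally, we discuss a glucose model and an epidemic model.

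**Keywords** Multiobjective optimal control · Approximate efficient solution · Hausdorff continuity · Regularity lemma · Epidemic model

**Mathematics Subject Classification** 49K40 · 90C29 · 90C31 · 93C15

## 1 Introduction

Control problems in medicine, engineering and economics usually have several conflicting objectives, and their coefficients are known only approximately. One therefore wants to know whether a good control for the nominal model can be turned into a good control for a nearby model by a small modification, and conversely. This is the question of Hausdorff continuity of the solution map.

For scalar problems, the known answers depend on additional structure. Lipschitz stability was obtained under second order conditions in [10, 16]. Linear state equations with convex costs were treated in [2, 14]. For affine problems, it was shown in [9] that a strict local minimizer is stable in $L^1$ under linear perturbations exactly when it is bang-bang. Without convexity there are results for generic integrands [22], but these do not apply to a prescribed model.

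For multiobjective problems, the sensitivity of efficient points was studied in [19], and local Hölder continuity under differentiability assumptions in [7]. Our starting point is the work of Anh, Tai and Tam [3], who established semicontinuity of the efficient solution map without derivatives. They restrict the controls to a closed equimeasurable class, which is compact in $L^1$. They also assume either generalized convexity and connectedness of the integrand or an estimate for approximate solutions. In their epidemic model, this estimate remains a hypothesis. It is natural to ask how much stability is left when all these conditions are removed.

Exact efficient solutions can be unstable even in linear-quadratic problems (Sect. 6.1), so we consider the $\varepsilon$-efficient solutions used in [3]. Approximate solutions of convex problems are known to be Lipschitz stable [4]. On a compact feasible set, a monotonicity argument gives Hausdorff continuity of sublevel sets at all but countably many levels; see [5] for related Painlevé–Kuratowski results in separable spaces. The set of all measurable controls is not compact, however, and on it a Lipschitz functional can be unstable at every level of an interval (Remark 3.1).

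We show that this cannot happen for a control problem. Suppose that the control values range over a compact set, the data are bounded Carathéodory maps, and the dynamics are Lipschitz in the state. Then, at every parameter, the $\varepsilon$-efficient solution map is Hausdorff continuous for all but countably many $\varepsilon>0$ (Theorem 4.1). If the data are also Hölder in the state, control and parameter, the modulus of continuity is $O((\log^*(1/\delta))^{-1/2})$ outside a set of tolerances of Hausdorff dimension zero (Theorem 4.2). The continuity statement extends to constrained problems, at all but countably many constraint levels and with no constraint qualification (Theorem 4.3). Finally, Theorem 5.1 shows that the rate cannot be improved, and that the countable exceptional set can be dense in an interval, whatever finite smoothness is imposed. These results concern positive tolerances, so they do not contain the theorems of [3] on exact solutions. To our knowledge, they are the first Hausdorff stability results for nonlinear control problems in this generality.

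Several ideas come from the theory of dense graphs. Lemma 3.3 is an analogue of a lemma of Lovász and Szegedy [15, Lemma 2.10]. The comparison of two partitions of very different fineness is that of the strong regularity lemma [1], with entropy used as in [18]. Tower-type lower bounds for regularity go back to Gowers [13], and a stopped random walk was used for this purpose by Fox and Lovász [12]. Our example also uses Whitney's idea of a flat nonconstant function [21] and Forney's concatenated codes [11].

## 2 Preliminaries

All Euclidean spaces carry the maximum norm $|\cdot|$, and $|A|$ is the Lebesgue measure of a set $A\subset\mathbb R$. We put
$$\operatorname{tow}(0)=1,\qquad \operatorname{tow}(j+1)=2^{\operatorname{tow}(j)},\qquad \log^*s=\min\{j:\operatorname{tow}(j)\ge s\}.$$

After affine changes of variables, the time interval is $[0,1]$ and the control values lie in a nonempty compact set $\Xi\subset[0,1]^l$. Let $\mathcal U$ be the set of **all** measurable maps $u:[0,1]\to\Xi$, with the $L^1$ distance, and let $d_H$ be the associated Hausdorff distance. Let $\Omega$ be a closed subset of a Euclidean space, and let $\Lambda$ be the set of integrable maps $\lambda:[0,1]\to\Omega$, also with the $L^1$ distance. We consider the problem
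$$(\mathcal P(\lambda)):\qquad \min_{u\in\mathcal U}\ \mathcal I(u,\lambda):=\int_0^1\varphi\big(t,x_{u,\lambda}(t),u(t),\lambda(t)\big)\,dt\in\mathbb R^m,$$
where $x=x_{u,\lambda}$ solves
$$x(t)=x^0+\int_0^t\psi\big(s,x(s),u(s),\lambda(s)\big)\,ds .$$

Write $f=(\psi,\varphi):[0,1]\times\mathbb R^n\times\Xi\times\Omega\to\mathbb R^{n+m}$. We use the following hypotheses, with a constant $L\ge1$.

- $(\mathcal A1)$ The map $f(t,y,v,\mu)$ is measurable in $t$ and continuous in $(y,v,\mu)$, and $|f|\le L$.
- $(\mathcal A2)$ The map $\psi$ is $L$-Lipschitz in $y$.
- $(\mathcal A3)$ For some $\alpha\in(0,1]$, all the maps $f(t,\cdot,\cdot,\cdot)$ are $\alpha$-Hölder with constant $L$.

Hypotheses $(\mathcal A1)$ and $(\mathcal A2)$ are in force throughout Sects. 3 and 4, while $(\mathcal A3)$ is needed only for rates. The trajectories exist, are unique and $L$-Lipschitz, and lie in $\Theta:=\{y:|y-x^0|\le L\}$. If the trajectories of a model are known to stay in a compact cube, it suffices to check the hypotheses on that cube, since $f$ can be composed with the projection onto it.

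Let $e=(1,\dots,1)\in\mathbb R^m$; other positive vectors are reduced to this one by rescaling the objectives. As in [3], the set of $\varepsilon$-efficient solutions is
$$\widetilde{\rm Eff}(\lambda,\varepsilon):=\big\{u\in\mathcal U:\ \big(\mathcal I(\mathcal U,\lambda)+\varepsilon e-\mathcal I(u,\lambda)\big)\cap\big(-\mathbb R^m_+\setminus\{0\}\big)=\emptyset\big\}.$$
The gap function
$$\gamma(u,\lambda):=\sup_{v\in\mathcal U}\ \min_{1\le i\le m}\big(\mathcal I_i(u,\lambda)-\mathcal I_i(v,\lambda)\big)$$
satisfies
$$\{\gamma(\cdot,\lambda)<\varepsilon\}\subset\widetilde{\rm Eff}(\lambda,\varepsilon)\subset\{\gamma(\cdot,\lambda)\le\varepsilon\}.\tag{1}$$
For $\varepsilon>0$ these sets are nonempty, because they contain every $u$ with $\mathcal I_1(u,\lambda)<\inf\mathcal I_1(\cdot,\lambda)+\varepsilon$.

Let $\operatorname{Prob}(\Xi)$ be the set of Borel probability measures on $\Xi$. The Wasserstein distance $d_W(p,q)$ is the minimum of $\int|\xi-\xi'|\,d\Gamma$ over all couplings $\Gamma$ of $p$ and $q$. It makes $\operatorname{Prob}(\Xi)$ compact, and it equals the supremum of $\int g\,d(p-q)$ over $1$-Lipschitz functions $g$ [20]. We also use Pinsker's inequality for probability vectors [8]:
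$$\Big(\tfrac12\sum_i|p_i-q_i|\Big)^2\le\tfrac12\sum_ip_i\ln(p_i/q_i).$$

A *partition* is a finite partition of $[0,1]$, up to null sets, into measurable sets of positive measure, called atoms. A *$\pi$-step map* is a map $[0,1]\to\operatorname{Prob}(\Xi)$ that is constant on the atoms of $\pi$. For $u\in\mathcal U$, let $u^\pi$ be the $\pi$-step map whose value on an atom $A$ is the distribution of $u$ under normalized Lebesgue measure on $A$. For step maps put
$$D(\nu,\nu'):=\int_0^1d_W\big(\nu(t),\nu'(t)\big)\,dt.$$
Clearly $D(u^\pi,v^\pi)\le\|u-v\|_1$.

**Definition 2.1** Let $F:\mathcal U\to\mathbb R$ be bounded.

(a) A partition $\pi$ *resolves $F$ within $\kappa$* if $|F(u)-F(v)|\le\kappa$ whenever $u^\pi=v^\pi$.

(b) $F$ is *resolvable* if such a partition exists for every $\kappa>0$.

(c) $F$ is *exponentially resolvable* if, for some $p>0$ and all small $\kappa$, there is such a partition with at most $\exp(\kappa^{-p})$ atoms.

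Property (a) passes to refinements of $\pi$. The next two lemmas are used only in Sect. 5.

**Lemma 2.1** (see [17, Chap. VI, Theorems 2 and 4]) *Let $Z\subset\mathbb R^N$ be nonempty and compact, and let $k\ge1$.*

*(a) There is $P\in C^k(\mathbb R^N)$ with $P=0$ on $Z$ and $P\ge\operatorname{dist}(\cdot,Z)^{k+1}$.*

*(b) Suppose that $g:Z\to\mathbb R$ satisfies $|g(y)-g(y')|\le C|y-y'|^{k+1}$ on $Z$. Then there are $\hat g\in C^k(\mathbb R^N)$ and $M$ such that $|\hat g(y)-g(y')|\le M|y-y'|^{k+1}$ for all $y\in\mathbb R^N$ and $y'\in Z$.*

Here $P$ is a multiple of the $(k+1)$-th power of the regularized distance, and $\hat g$ is the Whitney extension of the jet $(g,0,\dots,0)$.

**Lemma 2.2** (Gilbert–Varshamov bound) *There are at least $2^{N/8}$ words in $\{-1,1\}^N$ any two of which differ in at least $N/4$ places.*

*Proof* By Hoeffding's inequality, at most $2^N\exp(-N/8)$ words differ from a given word in fewer than $N/4$ places. Take a maximal family with the required separation. □

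## 3 Properties of the Control Set and the Objective Map

In this section we show that the objectives are resolvable, and that resolvability can replace compactness of $\mathcal U$. Fix $\lambda_0\in\Lambda$, write $f_0(t,y,v)=f(t,y,v,\lambda_0(t))$, and set
$$\omega(s):=\int_0^1\sup\big\{|f_0(t,\zeta)-f_0(t,\zeta')|:\ \zeta,\zeta'\in\Theta\times\Xi,\ |\zeta-\zeta'|\le s\big\}\,dt.$$
By dominated convergence, $\omega(s)\to0$ as $s\to0$. Under $(\mathcal A3)$ we have $\omega(s)\le Ls^\alpha$.

For $u,v\in\mathcal U$, $\lambda\in\Lambda$ and $x=x_{u,\lambda}$, let
$$E:=\max_{t}\Big|\int_0^t\big[f(s,x(s),u(s),\lambda(s))-f_0(s,x(s),v(s))\big]ds\Big|.$$
Gronwall's lemma gives
$$\|x_{u,\lambda}-x_{v,\lambda_0}\|_\infty\le E\exp(L),\qquad |\mathcal I(u,\lambda)-\mathcal I(v,\lambda_0)|\le E+\omega\big(E\exp(L)\big).\tag{2}$$

**Lemma 3.1** *The maps $u\mapsto x_{u,\lambda_0}$ and $u\mapsto\mathcal I(u,\lambda_0)$ are uniformly continuous. Moreover,*
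$$\Delta(\lambda):=\sup_{u\in\mathcal U}\big(\|x_{u,\lambda}-x_{u,\lambda_0}\|_\infty+|\mathcal I(u,\lambda)-\mathcal I(u,\lambda_0)|\big)$$
*tends to $0$ as $\lambda\to\lambda_0$. Under $(\mathcal A3)$, $\Delta(\lambda)=O(\|\lambda-\lambda_0\|_1^{\alpha^2})$.*

*Proof* If $\lambda=\lambda_0$ and $\|u-v\|_1\le s^2$, then $|u-v|\le s$ outside a set of measure at most $s$. Hence $E\le\omega(s)+2Ls$. If $v=u$, then
$$E\le\int_0^1\sup_{\zeta\in\Theta\times\Xi}|f(t,\zeta,\lambda(t))-f(t,\zeta,\lambda_0(t))|\,dt.$$
This integral tends to $0$ as $\lambda\to\lambda_0$, by dominated convergence along almost everywhere convergent subsequences. Under $(\mathcal A3)$ it is at most $L\|\lambda-\lambda_0\|_1^\alpha$. Now apply (2). □

**Lemma 3.2** *For all large integers $k$ there is a partition $\pi$ with at most $\exp(k^{n+l+1})$ atoms such that $u^\pi=v^\pi$ implies*
$$\|x_{u,\lambda_0}-x_{v,\lambda_0}\|_\infty+|\mathcal I(u,\lambda_0)-\mathcal I(v,\lambda_0)|\le\epsilon_k,$$
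*where $\epsilon_k\to0$. Under $(\mathcal A3)$, $\epsilon_k=O(k^{-\alpha^2})$.*

*Proof* Split $\Theta\times\Xi$ into $N=O(k^{n+l})$ Borel sets of diameter at most $1/k$, and mark a point in each. Define $\bar f(t,\zeta)$ by evaluating $f_0(t,\cdot)$ at the marked point of the set containing $\zeta$ and rounding each coordinate down to a multiple of $1/k$. Then
$$\int_0^1\sup_\zeta|f_0(t,\zeta)-\bar f(t,\zeta)|\,dt\le\omega(1/k)+1/k.$$
Put $t$ and $t'$ in the same atom if $\lfloor kt\rfloor=\lfloor kt'\rfloor$ and $\bar f(t,\cdot)=\bar f(t',\cdot)$. There are at most $k(2Lk+2)^{(n+m)N}$ atoms, which gives the stated bound.

Let $u^\pi=v^\pi$, $x=x_{u,\lambda_0}$ and $\bar x(t)=x(\lfloor kt\rfloor/k)$. Both $\bar x$ and $\bar f(t,\cdot)$ are constant on each atom $A$, so
$$\int_A\bar f(t,\bar x(t),u(t))\,dt=\int_A\bar f(t,\bar x(t),v(t))\,dt.$$
Each interval $[0,i/k]$ is a union of atoms, and $|x-\bar x|\le L/k$. Therefore
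$$E\le2\omega(L/k)+2\omega(1/k)+2/k+2L/k,$$
where the last term accounts for times between grid points. The conclusion follows from (2). □

The next lemma lets one control imitate the distributions of another while keeping most of its own oscillations.

**Lemma 3.3** *If $D(u^\pi,\tilde u^\pi)<r$, then there is $v\in\mathcal U$ with $v^\pi=\tilde u^\pi$ and $\|u-v\|_1<r$.*

*Proof* Split $\Xi$ into finitely many Borel sets $\Xi_a$ of diameter at most $s$. For an atom $A$, let $\Gamma_A$ be an optimal coupling of the values of $u^\pi$ and $\tilde u^\pi$ on $A$. The set $A_a=A\cap u^{-1}(\Xi_a)$ has measure $|A|\,\Gamma_A(\Xi_a\times\Xi)$. Since Lebesgue measure is nonatomic, we can define $v$ on $A_a$ so that it carries Lebesgue measure to $|A|\,\Gamma_A(\Xi_a\times\cdot)$. Then $v^\pi=\tilde u^\pi$. Comparison with a fixed point of $\Xi_a$ gives
$$\int_{A_a}|u-v|\,dt\le2s|A_a|+|A|\int_{\Xi_a\times\Xi}|\xi-\xi'|\,d\Gamma_A.$$
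Summing, we get $\|u-v\|_1\le2s+D(u^\pi,\tilde u^\pi)$, which is less than $r$ for small $s$. □

**Lemma 3.4** *Let $\pi_1,\pi_2,\dots$ be partitions, each refining the previous one. Then, for every $u\in\mathcal U$,*
$$\sum_jD(u^{\pi_j},u^{\pi_{j+1}})^2\le l.$$

*Proof* Let $\mathcal Q_s$ be the partition of $[0,1]^l$ into $2^{ls}$ dyadic cubes. Given a $1$-Lipschitz function $g$ on $[0,1]^l$, let $g_s$ be equal on each cube of $\mathcal Q_s$ to the value of $g$ at its center. Then $g_0$ is constant, $g_s\to g$ uniformly, and $|g_s-g_{s-1}|\le2^{-s-1}$. Duality yields the standard bound
$$d_W(p,q)\le\sum_{s\ge1}2^{-s}\cdot\tfrac12\sum_{Q\in\mathcal Q_s}|p(Q)-q(Q)|.$$
By the inequalities of Jensen and Pinsker,
$$d_W(p,q)^2\le\tfrac12\sum_{s\ge1}2^{-s}K_s(p,q),\qquad K_s(p,q):=\sum_{Q\in\mathcal Q_s}p(Q)\ln\frac{p(Q)}{q(Q)}.$$
Consider the mean entropy
$$H_s(\pi):=-\int_0^1\sum_{Q\in\mathcal Q_s}u^\pi(t)(Q)\ln u^\pi(t)(Q)\,dt\in[0,\,ls\ln2].$$
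On each atom of $\pi_j$, the value of $u^{\pi_j}$ is the average of $u^{\pi_{j+1}}$. Hence
$$\int_0^1K_s\big(u^{\pi_{j+1}}(t),u^{\pi_j}(t)\big)\,dt=H_s(\pi_j)-H_s(\pi_{j+1}).$$
Using $D^2\le\int d_W^2\,dt$ and telescoping, we bound the sum in the statement by $\frac12\sum_s2^{-s}ls\ln2=l\ln2$. □

**Lemma 3.5** *Let $(\pi_j)$ be as in Lemma 3.4 and let $r>0$. Suppose that a sequence $(u_i^a)_i$ in $\mathcal U$ is given for each $a$ in an uncountable set. Then there are $a\ne a'$ with the following property: for every large $j$, there are arbitrarily large $i$ and $i'$ such that*
$$D\big((u_i^a)^{\pi_j},(u_{i'}^{a'})^{\pi_j}\big)<r.$$

*Proof* The $\pi_j$-step maps form a compact space. For each $a$, a diagonal argument gives a subsequence along which $(u_i^a)^{\pi_j}\to\nu_j^a$ for every $j$. Applying Lemma 3.4 to a subsequence of the partitions and passing to the limit, we obtain
$$\sum_pD(\nu^a_{j_p},\nu^a_{j_{p+1}})^2\le l\qquad\text{whenever }j_1<j_2<\cdots.$$
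Thus $(\nu_j^a)_j$ is a Cauchy sequence. The union over $j$ of the spaces of $\pi_j$-step maps has a countable dense subset. This subset contains some $q^a$ with $D(\nu_j^a,q^a)<r/2$ for all large $j$. Choose $a\ne a'$ with $q^a=q^{a'}$. □

For $F:\mathcal U\to\mathbb R$, $c\in\mathbb R$ and $\delta>0$, put
$$R_F(c,\delta):=\sup\big\{\operatorname{dist}(u,\{F<c-\delta\}):\ F(u)\le c+\delta\big\},$$
with $\sup\emptyset=0$ and $\operatorname{dist}(u,\emptyset)=\infty$. This quantity is nondecreasing in $\delta$. Any two sets lying between $\{F<c-\delta\}$ and $\{F\le c+\delta\}$ are within Hausdorff distance $R_F(c,\delta)$ of each other.

**Theorem 3.1** *If $F$ is resolvable, then $\lim_{\delta\to0}R_F(c,\delta)=0$ for all but countably many $c$.*

*Proof* Otherwise there are $r>0$ and, for uncountably many $c$, controls $u_i^c$ such that
$$F(u_i^c)\le c+1/i,\qquad\operatorname{dist}\big(u_i^c,\{F<c-1/i\}\big)>r.$$
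Choose successively finer partitions $\pi_j$ that resolve $F$ within $1/j$, and let $c<c'$ be the pair given by Lemma 3.5. Fix a large $j$ with $1/j<(c'-c)/2$. By Lemmas 3.5 and 3.3, for arbitrarily large $i,i'$ there is $v$ with $\|v-u_{i'}^{c'}\|_1<r$ and $v^{\pi_j}=(u_i^c)^{\pi_j}$. Then
$$F(v)\le c+1/i+1/j<c'-1/i'$$
once $i$ and $i'$ are large. This contradicts the choice of $u_{i'}^{c'}$. □

**Theorem 3.2** *If $F$ is exponentially resolvable, then for all $c$ outside a set of Hausdorff dimension zero,*
$$\limsup_{\delta\to0}\ \sqrt{\log^*(1/\delta)}\ R_F(c,\delta)\le2\sqrt{8l}.$$

*Proof* All indices $j$ and $J$ below are large.

⋄ *Partitions and nets.* Put $\kappa_j=1/\operatorname{tow}(4j)$. Taking common refinements, we obtain successively finer partitions $\pi_j$ that resolve $F$ within $\kappa_j$ and have at most $\exp(j\kappa_j^{-p})$ atoms.

The set $\Xi$ has a $1/(2j)$-net with at most $(2j)^l$ points. The probability measures on this net whose weights are multiples of $(2j)^{-l-1}$ form a $1/j$-net of $\operatorname{Prob}(\Xi)$ with at most $\exp(j^{l+1})$ elements. Hence the $\pi_j$-step maps have a $1/j$-net $\mathcal N_j$ with
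$$\#\mathcal N_j\le\exp\big(j^{l+1}\exp(j\kappa_j^{-p})\big)\le\operatorname{tow}(4j+3)=:M_j.$$
Note that $\kappa_{j+1}=2^{-M_j}$.

⋄ *The exceptional set.* Let $\rho_J=\sqrt{l/J}+2/J$. For $J\le j<2J$ and $q\in\mathcal N_j$, set
$$a(J,j,q):=\inf\{F(v):\ D(v^{\pi_{j+1}},q)<\rho_J\}.$$
Let $\mathcal E_J$ be the union of the closed intervals of radius $2\kappa_{j+1}$ centered at those numbers $a(J,j,q)$ that are finite. Each $j$ occurs for at most $j$ values of $J$, and
$$\sum_jjM_j\,(4\cdot2^{-M_j})^s<\infty\qquad\text{for every }s>0.$$
Thus the set of numbers lying in infinitely many $\mathcal E_J$ has Hausdorff dimension zero.

⋄ *The estimate.* Let $c\notin\mathcal E_J$, $\delta\le\kappa_{2J}$ and $F(u)\le c+\delta$. By Lemma 3.4, there is $j\in[J,2J)$ with $D(u^{\pi_j},u^{\pi_{j+1}})\le\sqrt{l/J}$. Take $q\in\mathcal N_j$ within $1/j$ of $u^{\pi_j}$. Then $D(u^{\pi_{j+1}},q)<\rho_J$, so
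$$a(J,j,q)\le F(u)\le c+\kappa_{j+1}.$$
Since $c\notin\mathcal E_J$, it follows that $a(J,j,q)<c-2\kappa_{j+1}$. Hence some $\tilde u$ satisfies $D(\tilde u^{\pi_{j+1}},q)<\rho_J$ and $F(\tilde u)<c-2\kappa_{j+1}$. Lemma 3.3, applied to $\pi_{j+1}$, gives $v$ with
$$\|u-v\|_1<2\rho_J,\qquad F(v)<c-\kappa_{j+1}\le c-\delta.$$
Therefore $R_F(c,\delta)\le2\rho_J$.

Given a small $\delta$, take the largest $J$ with $\delta\le\kappa_{2J}$. Then $\log^*(1/\delta)\le8J+8$, and the assertion follows for every $c$ lying in only finitely many $\mathcal E_J$. □

**Remark 3.1** Lipschitz continuity cannot replace resolvability. Let $\Xi=[0,1]$ and let $u_i(t)$ be the $i$-th binary digit of $t$, so that $\|u_i-u_j\|_1=1/2$ for $i\ne j$. Let $(q_i)$ enumerate the rationals in $[0,1]$, and put $F(u)=\inf_i(q_i+4\|u-u_i\|_1)$. If $c\in(0,1)$ and $c-\delta<q_i<c$, then $F(u_i)<c$, while $u_i$ is at distance at least $1/4$ from $\{F<c-\delta\}$. Thus $R_F(c,\delta)\ge1/4$ for all $c\in(0,1)$ and all $\delta>0$.

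## 4 Stability of Approximate Efficient Solution Maps

We now apply the results of Sect. 3 to $(\mathcal P)$.

**Theorem 4.1** *Suppose that $(\mathcal A1)$ and $(\mathcal A2)$ hold, and let $\lambda_0\in\Lambda$. For all but countably many $\varepsilon_0>0$,*
$$d_H\big(\widetilde{\rm Eff}(\lambda,\varepsilon),\widetilde{\rm Eff}(\lambda_0,\varepsilon_0)\big)\to0\qquad\text{as }(\lambda,\varepsilon)\to(\lambda_0,\varepsilon_0).$$

*Proof* Let $F=\gamma(\cdot,\lambda_0)$. Since $|F(u)-F(v)|\le|\mathcal I(u,\lambda_0)-\mathcal I(v,\lambda_0)|$, Lemma 3.2 shows that $F$ is resolvable. Also $|\gamma(\cdot,\lambda)-F|\le2\Delta(\lambda)$. If $\delta>0$ and $\delta\ge2\Delta(\lambda)+|\varepsilon-\varepsilon_0|$, then by (1) both solution sets lie between $\{F<\varepsilon_0-\delta\}$ and $\{F\le\varepsilon_0+\delta\}$. Consequently,
$$d_H\big(\widetilde{\rm Eff}(\lambda,\varepsilon),\widetilde{\rm Eff}(\lambda_0,\varepsilon_0)\big)\le R_F(\varepsilon_0,\delta).\tag{3}$$
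Lemma 3.1 and Theorem 3.1 complete the proof. □

**Theorem 4.2** *Suppose that $(\mathcal A1)$–$(\mathcal A3)$ hold, and let $\lambda_0\in\Lambda$. For every $\varepsilon_0>0$ outside a set of Hausdorff dimension zero, there is $\tau_0>0$ such that*
$$d_H\big(\widetilde{\rm Eff}(\lambda,\varepsilon),\widetilde{\rm Eff}(\lambda_0,\varepsilon_0)\big)\le6\sqrt{\frac{l}{\log^*(1/\tau)}}$$
*whenever $\tau:=\|\lambda-\lambda_0\|_1+|\varepsilon-\varepsilon_0|\in(0,\tau_0)$.*

*Proof* By Lemma 3.2, $F=\gamma(\cdot,\lambda_0)$ is exponentially resolvable. By Lemma 3.1, for small $\tau$ the bound (3) holds with $\delta=C\tau^{\alpha^2}$. Moreover, $1/\delta\ge\log_2(1/\tau)$ for small $\tau$, and hence $\log^*(1/\delta)\ge\log^*(1/\tau)-1$. Apply Theorem 3.2 and note that $2\sqrt8<6$. □

**Remark 4.1** The constant $6\sqrt l$ does not depend on the dynamics, the state dimension or the number of objectives. The exceptional set and $\tau_0$ do depend on the problem. The proofs use only the uniform distance between the objective maps, so they also cover perturbations of $x^0$, $\psi$ and $\varphi$ that make this distance small. Since $\|u-v\|_p^p\le\|u-v\|_1$, Theorem 4.1 holds in $L^p$ for every $1\le p<\infty$. By Lemma 3.1, it also holds for the pairs $(x,u)$, with the uniform norm on the states.

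The same argument gives a two-sided counterpart of [3, Lemma 4.1] for the level sets $\operatorname{Lev}(\lambda,\vartheta):=\{u:\mathcal I(u,\lambda)\in\vartheta-\mathbb R^m_+\}$.

**Corollary 4.1** *Suppose that $(\mathcal A1)$ and $(\mathcal A2)$ hold, and let $\lambda_0\in\Lambda$ and $\vartheta\in\mathbb R^m$. For all but countably many $c$ such that $\operatorname{Lev}(\lambda_0,\vartheta+ce)\neq\emptyset$, the map $\operatorname{Lev}$ is Hausdorff continuous at $(\lambda_0,\vartheta+ce)$.*

*Proof* Apply Theorem 3.1 to $F(u)=\max_i(\mathcal I_i(u,\lambda_0)-\vartheta_i)$ and argue as for (3). □

We turn to constraints. Let $g:C([0,1],\mathbb R^n)\to\mathbb R$ be continuous, for example
$$g(x)=\max_t\operatorname{dist}(x(t),\Theta_0)+\operatorname{dist}(x(1),\Theta_1)$$
with nonempty sets $\Theta_0,\Theta_1\subset\mathbb R^n$. Put $K_c(\lambda)=\{u:g(x_{u,\lambda})\le c\}$, and define $\widetilde{\rm Eff}_c(\lambda,\varepsilon)$ by replacing $\mathcal U$ with $K_c(\lambda)$. Strong approximation by feasible trajectories is usually derived from inward pointing conditions, see [6]. At most levels $c$, no such condition is needed.

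**Theorem 4.3** *Suppose that $(\mathcal A1)$ and $(\mathcal A2)$ hold, and let $\lambda_0\in\Lambda$. For all but countably many $c$ with $K_c(\lambda_0)\ne\emptyset$, the following statements hold.*

*(a) $K_c$ is Hausdorff continuous at $\lambda_0$.*

*(b) $\widetilde{\rm Eff}_c(\cdot,\varepsilon)$ is Hausdorff continuous at $\lambda_0$ for all $\varepsilon>0$ outside a countable set, which may depend on $c$.*

*Proof* The trajectories lie in a compact subset of $C([0,1],\mathbb R^n)$, on which $g$ is uniformly continuous. By Lemmas 3.1 and 3.2, $G(u):=g(x_{u,\lambda_0})$ is resolvable, and $g(x_{u,\lambda})\to G(u)$ uniformly in $u$. By Theorem 3.1, we may assume that $R_G(c,\delta)\to0$. This gives (a).

Define $\gamma_c(u,\lambda)$ for all $u\in\mathcal U$ by taking the supremum in the gap function over $K_c(\lambda)$. By (a) and Lemma 3.1, $\gamma_c(\cdot,\lambda)$ converges uniformly to $F:=\gamma_c(\cdot,\lambda_0)$. The function $F$ is resolvable and uniformly continuous. For each $\delta>0$ and all $\lambda$ near $\lambda_0$, the set $\widetilde{\rm Eff}_c(\lambda,\varepsilon)$ lies between
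$$S^-(\varepsilon,\delta)=\{G<c-\delta,\ F<\varepsilon-\delta\}\quad\text{and}\quad S^+(\varepsilon,\delta)=\{G\le c+\delta,\ F\le\varepsilon+\delta\}.$$
If (b) fails, there are $r>0$ and, for uncountably many $\varepsilon$, controls $u_i^\varepsilon\in S^+(\varepsilon,1/i)$ at distance more than $2r$ from $S^-(\varepsilon,1/i)$.

Take successively finer partitions $\pi_j$ that resolve both $F$ and $G$ within $1/j$. Let $\varepsilon<\varepsilon'$ be the pair given by Lemma 3.5, and put $s=(\varepsilon'-\varepsilon)/4$. Choose $\rho\in(0,r)$ such that $\|u-v\|_1<\rho$ implies $|F(u)-F(v)|<s$. Then choose $\delta>0$ with $R_G(c,\delta)<\rho$, and a large $j$ with $1/j<\min\{s,\delta/2\}$.

Let $i,i'$ be large indices provided by Lemma 3.5. There is $\tilde u$ with $\|\tilde u-u_i^\varepsilon\|_1<\rho$ and $G(\tilde u)<c-\delta$. It satisfies
$$F(\tilde u)<\varepsilon+1/i+s,\qquad D\big(\tilde u^{\pi_j},(u_{i'}^{\varepsilon'})^{\pi_j}\big)<2r.$$
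By Lemma 3.3, some $v$ within $2r$ of $u_{i'}^{\varepsilon'}$ has $G(v)<c-\delta/2$ and $F(v)<\varepsilon'-2s+1/i$. For large $i,i'$ this gives $v\in S^-(\varepsilon',1/i')$, a contradiction. □

## 5 Optimality of the Rate

In this section the time interval is $[-1,1]$ and $\Xi=[-1,1]^n$. Passing to the normalization of Sect. 2 changes distances only by constant factors.

**Theorem 5.1** *For every $k\ge1$ there are $n$ and $\varphi_0\in C^k(\mathbb R\times\mathbb R^n)$ with the following property. For any $m\ge1$, consider the problem*
$$\dot x=u\in[-1,1]^n,\quad x(-1)=0,\qquad\varphi(t,x,u,\mu)=\mu\,\varphi_0(t,x)\,e,\qquad\Omega=[1,2],$$
*and the constant parameters $\lambda_\tau\equiv1+\tau$, $0\le\tau\le1$.*

*(a) For every $\varepsilon\in(0,1]$ and all sufficiently small $\tau>0$,*
$$d_H\big(\widetilde{\rm Eff}(\lambda_\tau,\varepsilon),\widetilde{\rm Eff}(\lambda_0,\varepsilon)\big)\ge\frac1{1500\sqrt{\log^*(1/\tau)}}.$$

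*(b) For every dyadic rational $\varepsilon\in(0,1)$, this distance is bounded away from zero for $\tau\in(0,1]$.*

The trajectories stay in $[-2,2]^n$, where $(\mathcal A1)$–$(\mathcal A3)$ hold with $\alpha=1$. Thus Theorems 4.1 and 4.2 apply to this problem.

The idea is to build reference trajectories whose velocities carry an error-correcting encoding of the digits of their own cost. The running cost forces any cheaper nearby trajectory to carry the encoding of different digits, which requires a definite change of the control. With oscillations of amplitude $b$, about $b^{-2}$ stages of encoding can be superposed. Each stage protects exponentially more digits than the previous one.

### 5.1 The Construction

**Labels.** Put $\theta=2k+3$, $d=16\theta$ and $n=d+3$. Write the state as $x=(y,\beta,z,w)\in\mathbb R^d\times\mathbb R^3$. A *label* is a sequence $\eta=(\eta_g)_{g\ge1}$ in $\{0,1\}^d$. Let $[\eta_g]\in\{0,\dots,2^d-1\}$ be the integer with binary digits $\eta_g$, and set
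$$Y(\eta)=\sum_g4^{-g}\eta_g,\qquad V(\eta)=\sum_g2^{-dg}[\eta_g].$$
The range of $V$ is $[0,1]$. If $\eta$ and $\eta'$ first differ at the index $g$, then
$$|Y(\eta)-Y(\eta')|\ge\tfrac23\,4^{-g},\qquad|V(\eta)-V(\eta')|\le2^{-d(g-1)}.\tag{4}$$
For $s\ge0$, *block $s$* of $\eta$ is $(\eta_g)_{2^s\le g<2^{s+1}}$.

**Codes.** Let $s_j=\operatorname{tow}(j)$, $S_j=\{s_j,\dots,s_{j+1}-1\}$ and $N_j=4^{s_{j+1}}$, so that $N_{j+1}=4^{\sqrt{N_j}}$. Fix $j_0\ge1$ with $N_{j_0}\ge64d^2$. For $j\ge j_0$ we have
$$d\sqrt{N_j}\le N_j/8,\qquad 2^{\#S_j}\le N_j\le2^{N_j/8},\qquad 4N_j^2\ \text{ divides }\ N_{j+1}.$$
For each such *stage* $j$, fix a family of words of length $N_j$ as in Lemma 2.2. We use it twice.

- For $s\in S_j$, block $s$ has $2^{d2^s}\le2^{N_j/8}$ possible values. Assign distinct words to them, and let $\operatorname{out}_s(\eta)$ be the word assigned to block $s$ of $\eta$.
- Assign distinct words $\operatorname{in}_j(\sigma)$ to the integers $\sigma\in\{0,\dots,N_j-1\}$.

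For $1\le i\le N_j$, let $\sigma_{j,i}(\eta)\in\{0,\dots,N_j-1\}$ be the integer whose binary digits are $\frac12\big(1+\operatorname{out}_s(\eta)_i\big)$, $s\in S_j$.

**Reference trajectories.** At stage $j$, divide $[0,1]$ into $N_j$ equal *windows* $W_{j,i}$. Divide the middle half of each window into $N_j$ *cells* of length $1/(2N_j^2)$. All endpoints and midpoints of these cells are multiples of $1/(4N_j^2)$, so they are endpoints of windows at every later stage. For an interval $Q$, let $T_Q(t)=\operatorname{dist}(t,\mathbb R\setminus Q)$ be the tent function on $Q$.

Let $B=\{2^{-i}:i\ge3\}$ and $J(b)=b^{-2}/32$ for $b\in B$. Given $\eta$ and $b$, define $z_j$ and $w_j$ successively for $j_0\le j\le J(b)$ as follows. First,
$$z_j=N_j^{-2}\sum_i\sigma_{j,i}(\eta)\,T_{W_{j,i}}.$$
The function $\sum_{j'<j}\dot w_{j'}$ is almost everywhere constant on each window of stage $j$. Call the window *active* if this constant has absolute value at most $1/2$. On the $a$-th cell $Q$ of an active window $W_{j,i}$, put
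$$w_j=b\,\operatorname{in}_j\big(\sigma_{j,i}(\eta)\big)_a\,T_Q,$$
and put $w_j=0$ elsewhere. These functions have the following properties.

(i) We have $\sum_j|\dot z_j|\le\sum_jN_j^{-1}\le1$. By induction on the stages, $|\sum_j\dot w_j|\le\frac12+b\le1$.

(ii) At most $N_j/8$ windows of stage $j$ are inactive. Indeed, $\dot w_j$ has mean zero on every window of stage $j$, so the functions $\dot w_j$ are orthogonal. Their partial sums therefore have squared $L^2$ norm at most $J(b)b^2=1/32$, and Chebyshev's inequality applies.

(iii) The functions $z_{j'},w_{j'}$ with $j'<j$, and the set of active windows of stage $j$, depend only on $b$ and on the blocks $s<s_j$ of $\eta$.

(iv) We have $0\le\sum_{j'>j}z_{j'}\le N_{j+1}^{-2}\le N_j^{-4}/16$. Every $w_{j'}$ with $j'>j$ vanishes at the endpoints and midpoints of the cells of stage $j$.

Define
$$X^{\eta,b}(t)=\Big(Y(\eta),\,b,\,\sum_jz_j(t),\,\sum_jw_j(t)\Big)\quad\text{for }t\in[0,1],$$
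and $X^{\eta,b}(t)=(1+t)X^{\eta,b}(0)$ for $t\in[-1,0]$. By (i), $u^{\eta,b}:=\dot X^{\eta,b}$ is an admissible control.

**The running cost.** For fixed $b$, the set $\{(t,X^{\eta,b}(t)):t\in[0,1],\ \eta\text{ a label}\}$ is compact. Let $Z$ be the closure of the union of these sets over $b\in B$. Taking the closure adds only points with $\beta=0$, and the $y$-component of every point of $Z$ has the form $Y(\eta)$.

Since $d\ge2(k+1)$, the estimates (4) and Lemma 2.1(b) give $\hat V\in C^k(\mathbb R^d)$ and $M$ such that
$$|\hat V(y)-V(\eta)|\le M|y-Y(\eta)|^{k+1}\qquad\text{for all }y\text{ and }\eta.$$
Let $P$ be given by Lemma 2.1(a) for $Z$, let $t_+=\max\{t,0\}$, and define the $C^k$ function
$$\varphi_0(t,x)=(k+2)\,t_+^{k+1}\Big(\hat V(y)+(M+2^\theta)P(t,x)\Big).$$
If a point of $Z$ nearest to $(t,x)$ has $y$-component $Y(\eta)$, then
$$\varphi_0(t,x)\ge(k+2)\,t_+^{k+1}\Big(V(\eta)+2^\theta\operatorname{dist}\big((t,x),Z\big)^{k+1}\Big)\ge0.\tag{5}$$
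Write $I_0(u)=\int_{-1}^1\varphi_0(t,x_u(t))\,dt$. Then $I_0(u^{\eta,b})=V(\eta)$ and $\min I_0=0$.

### 5.2 Proof of Theorem 5.1

**Lemma 5.1** *Let $b\in B$, and let $v$ be a control with trajectory $x$ and $\|v-u^{\eta,b}\|_1<b/128$. Then there are $h\ge0$ and labels $\eta^t$, $t\in[0,1]$, such that*
$$|x(t)-X^{\eta^t,b}(t)|\le2h,\qquad|Y(\eta^t)-Y(\eta)|\le b/64,\tag{6}$$
$$I_0(v)\ge\inf_tV(\eta^t)+h^\theta.\tag{7}$$

*Proof* Let $\rho(t)=\operatorname{dist}((t,x(t)),Z)$ and $h=\max_{[0,1]}\rho$. Since $\|x-X^{\eta,b}\|_\infty<b/128$, we have $h<b/128$. The $\beta$-component of a point of $Z$ nearest to $(t,x(t))$ lies in $B\cup\{0\}$ and is within $b/64$ of $b$, so it equals $b$. That point is therefore $(t',X^{\eta^t,b}(t'))$ for some label $\eta^t$ and some $t'$ with $|t-t'|\le h$. Reference trajectories are $1$-Lipschitz, so (6) follows.

The function $\rho$ is $1$-Lipschitz. Hence $\rho\ge h/2$ on a subinterval of $[0,1]$ of length $h/2$. The integral of $(k+2)t^{k+1}$ over this subinterval is at least $(h/2)^{k+2}$. Integrating (5) gives (7). □

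**Lemma 5.2** *Let $b\in B$ with $b\le1/N_{j_0}$, and let $\eta$ be a label. If $\|v-u^{\eta,b}\|_1<b/128$, then*
$$I_0(v)\ge V(\eta)-\frac1{\operatorname{tow}(J(b))}.$$

*Proof* Suppose not. Write $J=J(b)$ and use the notation of Lemma 5.1.

⋄ *Choice of a stage.* By (7), some $\eta'=\eta^{t^*}$ satisfies $V(\eta)-V(\eta')>1/s_J+h^\theta$. Let $g$ be the first index at which $\eta'$ differs from $\eta$. By (4) and (6), $4^{-g}\le b$, so $g\ge s_{j_0+1}\ge4$. By (4) again,
$$g\le2^{d(g-1)}<s_J,\qquad h^\theta<2^{-d(g-1)}\le2^{-8\theta g}.$$
Let $s$ be the block containing the index $g$. Then $s_{j_0}\le s<s_J$, so $s\in S_j$ for some $j\in[j_0,J]$. Put $N=N_j$. Since $s_{j+1}=2^{s_j}\le2^s\le g$, we have
$$N\le4^g,\qquad b\ge4^{-g},\qquad h<4^{-4g}.\tag{8}$$

⋄ *The first blocks do not depend on time.* Suppose that $\eta^t$ and $\eta^{t'}$ differ at an index smaller than $2^{s+1}\le2g$. Then (4), (6) and (8) give
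$$|x(t)-x(t')|\ge\tfrac23\,4^{-2g}-4h>0.$$
By continuity of $x$, the blocks $0,\dots,s$ of $\eta^t$ are locally constant in $t$, and hence constant. Thus every $\eta^t$ agrees with $\eta'$ in these blocks, and with $\eta$ in the blocks before $s$. By (iii), the labels $\eta$ and $\eta^t$ have the same terms at stages before $j$ and the same active windows at stage $j$.

⋄ *The integers $\sigma_{j,i}(\eta^t)$ do not change within the middle half of a window.* Let $z$ be the $z$-component of $x$. On the closed middle half of $W=W_{j,i}$ we have $T_W\ge1/(4N)$. By (6), (iv) and (8), on that set
$$\left|\frac{N^2\big(z(t)-\sum_{j'<j}z_{j'}(t)\big)}{T_W(t)}-\sigma_{j,i}(\eta^t)\right|\le4N^3\Big(2h+\frac{N^{-4}}{16}\Big)<\frac14.$$
The quotient is continuous in $t$. Hence the integer $\sigma_{j,i}(\eta^t)$ takes a single value $\sigma'_i$ on the middle half of $W$.

⋄ *Counting the disagreements.* The words $\operatorname{out}_s(\eta)$ and $\operatorname{out}_s(\eta')$ differ in at least $N/4$ places $i$. For each of them, $\sigma_i'\ne\sigma_{j,i}(\eta)$, because the digits indexed by $s$ differ. By (ii), at least $N/8$ of the corresponding windows are active. In each such window, the words $\operatorname{in}_j(\sigma_i')$ and $\operatorname{in}_j(\sigma_{j,i}(\eta))$ differ on at least $N/4$ cells.

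Let $Q$ be one of these cells, with left endpoint $t_1$ and midpoint $t_2$. By (iv), the $w$-component of $X^{\eta^t,b}(t)-X^{\eta,b}(t)$ equals $0$ at $t=t_1$ and $\pm b|Q|$ at $t=t_2$. By (8), $b|Q|=b/(2N^2)\ge8h$. Therefore (6) gives
$$\int_Q|v-u^{\eta,b}|\,dt\ge b|Q|-4h\ge\frac b{4N^2}.$$
Summing over at least $N^2/32$ cells, we obtain $\|v-u^{\eta,b}\|_1\ge b/128$, a contradiction. □

*Proof of Theorem 5.1* All objectives equal $(1+\tau)I_0$, and $\min I_0=0$. Hence
$$\widetilde{\rm Eff}(\lambda_\tau,\varepsilon)=\{I_0\le\varepsilon/(1+\tau)\}.$$

(a) Choose $\eta$ with $V(\eta)=\varepsilon$. For small $\tau$, put $\ell=\log^*(3/(\varepsilon\tau))$ and let $b$ be the largest element of $B$ with $J(b)\ge\ell$. Then $b\le1/N_{j_0}$ and $b^{-2}<128\ell$. Every $v\in\widetilde{\rm Eff}(\lambda_\tau,\varepsilon)$ satisfies
$$I_0(v)<\varepsilon-\frac{\varepsilon\tau}3\le V(\eta)-\frac1{\operatorname{tow}(J(b))}.$$
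By Lemma 5.2, its distance from $u^{\eta,b}\in\widetilde{\rm Eff}(\lambda_0,\varepsilon)$ is at least $b/128>128^{-3/2}\ell^{-1/2}$. The claim follows, since $128^{3/2}<1450$ and $\ell\le\log^*(1/\tau)+1$ for small $\tau$.

(b) Choose $g_0$ and $\eta$ with $V(\eta)=\varepsilon$ and $\eta_g=0$ for $g>g_0$. Take $b\in B$ with $b\le4^{-g_0}$, and let $\|v-u^{\eta,b}\|_1<b/128$. By (4) and (6), every $\eta^t$ agrees with $\eta$ up to the index $g_0$, so $V(\eta^t)\ge\varepsilon$. By (7), $I_0(v)\ge\varepsilon$. Thus the Hausdorff distance is at least $b/128$ for every $\tau\in(0,1]$. □

## 6 Applications

### 6.1 Glucose Model

This model shows that exact solutions can be unstable even in a convex problem. A special case of the glucose model in [3, Sect. 5.1] is
$$\dot x^{(1)}=-\tau x^{(2)},\quad\dot x^{(2)}=u\in[-1,1],\quad x(0)=(x_{01},0),$$
$$\mathcal I=\Big(\int_0^1(x^{(1)}-\beta_0)^2dt,\ \int_0^1u^2dt\Big).$$
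Here $\tau\ge0$ is a constant value of the parameter $\lambda^{(2)}$ of [3], and we take $x_{01}>\beta_0$.

For $\tau=0$ the first objective is constant, so $u\equiv0$ is the only efficient control. For small $\tau>0$, every trajectory satisfies $x^{(1)}>\beta_0$, and
$$x^{(1)}(t)=x_{01}-\tau\int_0^t(t-s)u(s)\,ds.$$
Hence $u\equiv1$ is the unique minimizer of the first objective, and it is efficient.

The exact efficient solution map is therefore not upper semicontinuous at $\tau=0$. The same holds if only constant controls are admitted, so this degenerate parameter has to be excluded from [3, Corollary 5.1]. Theorem 4.1 applies at this parameter as at any other.

### 6.2 Epidemic Model

In the vaccination model of [3, Sect. 5.2], the state consists of the susceptible, infectious, recovered, exposed and total populations. The control satisfies $0\le u\le0.9$, and the parameter takes values in a compact box $\Omega\subset\mathbb R^7$. The objectives are
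$$\int_0^{t_1}\big[f^{(1)}(\lambda)x^{(2)}+g^{(1)}(\lambda)\big]dt\quad\text{and}\quad\int_0^{t_1}\big[f^{(2)}(\lambda)u^2+g^{(2)}(\lambda)\big]dt.$$
The integrands and the right-hand side of the state equation are polynomials in $(x,u)$ whose coefficients are continuous functions on $\Omega$. The incidence and vaccination terms are bilinear, so the problem is not convex.

**Corollary 6.1** *Admit all measurable vaccination schedules with values in $[0,0.9]$, and assume, as in [3], that all trajectories remain in a fixed bounded set. Then at every $\lambda_0$ the $\varepsilon$-efficient solution map is Hausdorff continuous for all but countably many $\varepsilon>0$. If the coefficients are Hölder on $\Omega$, then for $\varepsilon>0$ outside a set of Hausdorff dimension zero, its modulus of continuity at $\lambda_0$ is $O\big((\log^*(1/\|\lambda-\lambda_0\|_1))^{-1/2}\big)$.*

*Proof* On a cube containing the trajectories, the data are bounded, continuous and Lipschitz in $(x,u)$. They are Hölder in the parameter when the coefficients are. Rescale time and apply Theorems 4.1 and 4.2. □

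Neither the equimeasurability nor Hypothesis $(\mathcal H7)$ assumed in [3, Corollary 5.2] is needed for this statement.

## 7 Concluding Remarks

Under $(\mathcal A1)$ and $(\mathcal A2)$, approximate efficient solutions are Hausdorff stable at all but countably many positive tolerances, although the set of controls is not compact. For Hölder data, the best $L^1$ modulus valid for every problem at almost every tolerance has order $(\log^*(1/\delta))^{-1/2}$. In particular, a Hölder or logarithmic estimate cannot follow from finite smoothness alone, even with linear dynamics and a convex set of control values.

The dimension of our example grows with $k$. We do not know the optimal modulus for $C^\infty$ or analytic data, or for very smooth data in a fixed dimension. We have also not obtained a rate in Theorem 4.3(b). Since Theorems 3.1 and 3.2 use only resolvability, they apply to any other class of systems for which an analogue of Lemma 3.2 holds.

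## References

1. Alon, N., Fischer, E., Krivelevich, M., Szegedy, M.: Efficient testing of large graphs. Combinatorica **20**, 451–476 (2000)
2. Anh, L.Q., Tai, V.T., Tam, T.N.: On Hölder calmness and Hölder well-posedness for optimal control problems. Optimization **71**, 3007–3040 (2022)
3. Anh, L.Q., Tai, V.T., Tam, T.N.: Stability analysis to parametric multiobjective optimal control problems. J. Optim. Theory Appl. **204**, 3 (2025)
4. Attouch, H., Wets, R.J.-B.: Quantitative stability of variational systems: III. ε-approximate solutions. Math. Program. **61**, 197–214 (1993)
5. Beer, G., Rockafellar, R.T., Wets, R.J.-B.: A characterization of epi-convergence in terms of convergence of level sets. Proc. Amer. Math. Soc. **116**, 753–761 (1992)
6. Bettiol, P., Bressan, A., Vinter, R.: On trajectories satisfying a state constraint: $W^{1,1}$ estimates and counterexamples. SIAM J. Control Optim. **48**, 4664–4679 (2010)
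7. Binh, T.D., Kien, B.T., Son, N.H.: Local stability of solutions to a parametric multi-objective optimal control problem. Optimization **73**, 2247–2275 (2024)
8. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley, Hoboken (2006)
9. Domínguez Corella, A., Wachsmuth, G.: Stability and genericity of bang-bang controls in affine problems. arXiv:2307.05418 (2023)
10. Dontchev, A., Hager, W.: Lipschitzian stability for state constrained nonlinear optimal control. SIAM J. Control Optim. **36**, 698–718 (1998)
11. Forney, G.D.: Concatenated Codes. MIT Press, Cambridge (1966)
12. Fox, J., Lovász, L.M.: A tight lower bound for Szemerédi's regularity lemma. Combinatorica **37**, 911–951 (2017)
13. Gowers, W.T.: Lower bounds of tower type for Szemerédi's uniformity lemma. Geom. Funct. Anal. **7**, 322–337 (1997)
14. Kien, B.T., Toan, N.T., Wong, M.M., Yao, J.C.: Lower semicontinuity of the solution set to a parametric optimal control problem. SIAM J. Control Optim. **50**, 2889–2906 (2012)
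15. Lovász, L., Szegedy, B.: Testing properties of graphs and functions. Israel J. Math. **178**, 113–156 (2010). Numbering as in arXiv:0803.1248
16. Malanowski, K.: Stability analysis for nonlinear optimal control problems subject to state constraints. SIAM J. Optim. **18**, 926–945 (2007)
17. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
18. Tao, T.: Szemerédi's regularity lemma revisited. Contrib. Discrete Math. **1**, 8–28 (2006)
19. Toan, N.T., Thuy, L.Q.: Sensitivity analysis of multi-objective optimal control problems. Appl. Math. Optim. **84**, 3517–3545 (2021)
20. Villani, C.: Optimal Transport: Old and New. Springer, Berlin (2009)
21. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
22. Zaslavski, A.J.: Generic existence of solutions of nonconvex optimal control problems. Abstr. Appl. Anal. **2005**(4), 375–421 (2005)
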